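# How Slow Must Shallow Neural Networks Be? The optimal exponent in mean field training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wojtowytsch and E showed that mean field training of a two-layer network with Lipschitz activation on a Lipschitz target may fail to decrease population risk faster than $t^{-4/(d-2)}$ along a sequence of times. We determine the best bound of this kind which holds at every time, uniformly over initializations of bounded second moment. Up to logarithms it is $t^{-4/d}$. To prove optimality, we construct a smooth activation function such that, for an open set of targets and every large horizon $T$, the unmodified gradient flow from a suitable small initialization attains the bound at time $T$. An initialization which is not adapted to the horizon is slower: along a sequence of times, its exponent is at most $4/(d+4)$.

## 1 Introduction

Two-layer networks approximate the functions in Barron's class at a dimension-independent rate [Bar93]. A Lipschitz function in high dimension usually lies outside this class. Approximating it requires large weights, and a gradient flow needs time to produce them. Wojtowytsch and E [WE20] turned this observation into a lower bound on training time. Their argument uses only that the flow dissipates a finite amount of energy. Since a gradient flow must also navigate a non-convex landscape, one might expect a much stronger bound to hold. We ask how much stronger it can be.

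Let $d\ge3$ and $Q=[0,1]^d$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$, and $\|f\|_{\rm Lip}$ for the sum of the supremum norm and the Lipschitz constant. With $\tilde x=(x,1)$, $v=(w,b)$ and $\theta=(a,v)$, a mean field network, its second moment and its population risk are
$$f_\pi(x)=\int a\,\sigma(v\cdot\tilde x)\,\pi(d\theta),\qquad N(\pi)=\int|\theta|^2\,\pi(d\theta),\qquad \mathcal R(\pi)=\tfrac12\|f_\pi-f^*\|^2 .$$
Empirical measures $\pi$ give networks of finite width. Under the Wasserstein gradient flow of $\mathcal R$, each neuron moves by
$$\dot a=\langle f^*-f_\pi,\sigma(v\cdot\tilde x)\rangle,\qquad \dot v=a\,\langle f^*-f_\pi,\sigma'(v\cdot\tilde x)\,\tilde x\rangle. \tag{1}$$
The empirical risk $\mathcal R_n$ and its flow are obtained by averaging over $n$ points of $Q$ instead.

The main result of [WE20] provides a Lipschitz target with $\limsup_{t\to\infty}t^\gamma\mathcal R(\pi_t)=\infty$ for all $\gamma>4/(d-2)$. Our first theorem strengthens this in two ways.

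**Theorem 1.** *There is a dense set $\mathcal H$ of Lipschitz functions on $Q$ with the following property. For $f^*\in\mathcal H$, any Lipschitz activation $\sigma$ and any $N_0>0$, there is $c>0$ such that every gradient flow of $\mathcal R$ or $\mathcal R_n$ with $N(\pi_0)\le N_0$ satisfies*
$$\mathcal R(\pi_t)\ge c\,t^{-4/d}(\log t)^{-20}\qquad\text{for all }t\ge2. \tag{2}$$
*Gradient flows of $\mathcal R$ also satisfy $\limsup_{t\to\infty}t^\gamma\,\mathcal R(\pi_t)=\infty$ for all $\gamma>\frac4{d+4}$.*

Our main result is that the exponent in (2) cannot be improved.

**Theorem 2.** *There is a smooth, $1$-Lipschitz activation $\sigma$ with the following property. For every $d\ge3$ there are $\eta,C,T_0>0$ such that, whenever $\|2f^*-1\|_{\rm Lip}\le\eta$ and $T\ge T_0$, some network $\pi_0$ of finite width has all outer weights equal to zero, satisfies $N(\pi_0)\le1/T$, and evolves under the gradient flow of $\mathcal R$ to*
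$$\mathcal R(\pi_T)\le T^{-4/d}(\log T)^C .$$

The set of targets in Theorem 2 has interior points, so it meets $\mathcal H$. For a target in the intersection and this activation, the least time in which a flow with $N(\pi_0)\le1$ reaches $L^2$-error $\varepsilon$ is $\varepsilon^{-d/2}$, up to logarithms.

The initialization in Theorem 2 depends on $f^*$ and $T$, as (2) allows. The theorem identifies the limit of uniform lower bounds and does not provide a learning algorithm. We do not know whether the second exponent $4/(d+4)$ is optimal.

The flow in Theorem 2 uses the constant part of the target as a source of energy. Fitting it slowly makes the weights grow to size about $\sqrt T$ and carries each neuron to a position where it represents one Fourier mode of the target. The main difficulty is to keep polynomially many neurons from disturbing each other on the way.

Section 2 collects two estimates on second moments, from which we derive Theorem 1 in Section 3. Section 4 proves Theorem 2, and Section 5 discusses the results. An appendix contains the estimate on the interaction between neurons.

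### 1.1 Previous Work

For the mean field description of training, see [CB18, MMN18]. The lower bound of [WE20] combines a moment estimate from [Woj20] with an approximation result from [EW21]. Na and Yang [NY25] extended it to $C^s$ targets with exponent $4s/(d-2s)$. On the positive side, [CB18, Woj20] prove optimality conditionally on convergence, and [CCCF26] proves local polynomial rates for ReLU networks. We know of no earlier gradient flow which matches a lower bound of this type.

The static exponent behind (2) is known in dual form. Bobkov and Götze [BG24] bounded the $1$-Wasserstein distance by the max-sliced distance raised to the power $2/(d+2)$. Niles-Weed and Shkrob [NS26] showed that this power is sharp by superimposing perturbations along a packing of the sphere; see also [Zig26]. Lemma 4 below uses the same idea, and we include its proof to obtain the form that we need. For the static rates of ReLU networks, see [YZ23].

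The step from $4/d$ to $4/(d+4)$ follows [WE20, Remark 7], without the hypothesis on risk increments made there. Storing a countable dense family of profiles in one activation function is an idea of Maiorov and Pinkus [MP99]. The appendix uses the classical method of averaging over non-resonant phases.

## 2 Background

### 2.1 Growth of Second Moments

As in [WE20], we do not address the existence of gradient flows for non-smooth activations. We only use that a gradient flow of $\mathcal F$ satisfies $\int_s^t|\dot\pi|_{W_2}^2\le\mathcal F(\pi_s)-\mathcal F(\pi_t)$. Since $\sqrt{N(\pi)}=W_2(\pi,\delta_0)$, the Cauchy–Schwarz inequality gives the following; compare [Woj20, Lemma 3.3].

**Lemma 3.** *If $\pi_t$ is a gradient flow of $\mathcal F\in\{\mathcal R,\mathcal R_n\}$ and $s<t$, then*
$$\sqrt{N(\pi_t)}\le\sqrt{N(\pi_s)}+\sqrt{(t-s)\,\mathcal F(\pi_s)} .$$

### 2.2 Slow Approximation by Ridge Functions

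**Lemma 4.** *For large $k$ there is $\varphi_k\in C_c^\infty((0,1)^d)$ with $\|\varphi_k\|\ge c$ and $\|\varphi_k\|_\infty+k^{-1}\|\nabla\varphi_k\|_\infty\le C\log k$ such that*
$$|\langle\varphi_k,h(u\cdot x)\rangle|\le Ck^{-(d+2)/2}\big(|h(0)|+\|h'\|_\infty\big)$$
*for all unit vectors $u$ and Lipschitz functions $h$. The constants depend only on $d$.*

*Proof.* Fix non-zero $\chi\in C_c^\infty((0,1)^d)$ and $\Psi\in C_c^\infty(-1,1)$. Let $U$ be a maximal $1/k$-separated subset of the unit sphere, so that $\#U\asymp k^{d-1}$. Take independent random signs $\epsilon_\omega$ and offsets $s_\omega$ uniform on $[-d-1,d+1]$, and set
$$Z(x)=\sum_{\omega\in U}\epsilon_\omega\Psi^{(d+1)}\big(k(\omega\cdot x-s_\omega)\big),\qquad\varphi_k=k^{-(d-2)/2}\chi Z .$$
For fixed $x$, the summands are bounded and centered, with total variance $\asymp k^{d-2}$. By Bernstein's inequality, $|Z(x)|\ge\lambda k^{(d-2)/2}$ has probability at most $2e^{-c\lambda}$ for $\lambda\ge1$. The same holds for the components of $k^{-1}\nabla Z$. All these functions are $Ck^d$-Lipschitz, so a union bound over a grid of mesh $k^{-d}$ gives the supremum bounds outside an event of probability $k^{-d-1}$. Since $\mathbb E\|\varphi_k\|^2\ge c$ and always $\|\varphi_k\|^2\le Ck^d$, some realization satisfies the $L^2$-bound as well.

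Now assume $|h(0)|+\|h'\|_\infty\le1$. For $\omega\in U$, let $\vartheta$ be the length of the component of $\omega$ orthogonal to $u$. If $k\vartheta\ge1$, integrate by parts $d$ times in the direction of this component, along which $h(u\cdot x)$ is constant. In every case, integrate by parts once more in the direction $\omega$. The integrand is supported in a slab of width $2/k$, so
$$\Big|\int\chi(x)\,\Psi^{(d+1)}\big(k(\omega\cdot x-s_\omega)\big)\,h(u\cdot x)\,dx\Big|\le Ck^{-2}(1+k\vartheta)^{-d}.$$
At most $C2^{l(d-1)}$ points of $U$ have $k\vartheta\le2^l$. Hence the sum over $U$ is at most $Ck^{-2}$. ∎

Applying the lemma to $h(z)=\sigma(|w|z+b)$ and integrating against $|a|\,\pi(d\theta)$ gives
$$|\langle\varphi_k,f_\pi\rangle|\le C_\sigma\,k^{-(d+2)/2}\big(1+N(\pi)\big). \tag{3}$$

**Lemma 5.** *There is a dense set $\mathcal H$ of Lipschitz functions such that, for $f^*\in\mathcal H$ and Lipschitz $\sigma$, there is $c>0$ with*
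$$\mathcal R(\pi)\ge c\,\big(2+N(\pi)\big)^{-4/d}\log^{-20}\big(2+N(\pi)\big)\qquad\text{for all }\pi .$$

*Proof.* Given a Lipschitz function $f_0$ and $\delta>0$, take independent $X_j$ uniform on $[-1,1]$ and set
$$f^*=f_0+\delta\sum_{j\ge j_0}X_j\,j^{-3}2^{-j}\varphi_{2^j}.$$
Then $\|f^*-f_0\|_{\rm Lip}\le C\delta$. Conditioning on all variables except $X_j$ shows that $|\langle f^*,\varphi_{2^j}\rangle|\le j^{-5}2^{-j}$ has probability at most $C\delta^{-1}j^{-2}$. By Borel–Cantelli, we can fix a realization for which this fails for all $j\ge j_1$.

Write $N=N(\pi)$, and let $j\ge j_1$ be minimal with $2^{jd/2}\ge2C_\sigma j^5(1+N)$. Then $2^{jd/2}\le C(2+N)\log^5(2+N)$. By (3) and $\|\varphi_{2^j}\|\le Cj$, we have $\|f^*-f_\pi\|\ge cj^{-6}2^{-j}$. The claim follows because $12+20/d<20$. ∎

## 3 A Sharper Dynamic Curse of Dimensionality

*Proof of Theorem 1.* Both $\mathcal R(\pi_0)$ and $\mathcal R_n(\pi_0)$ are bounded in terms of $f^*$, $\sigma$ and $N_0$. Lemma 3 gives $N(\pi_t)\le Ct$ for $t\ge2$, and Lemma 5 gives (2).

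Suppose that a flow of $\mathcal R$ satisfies $\mathcal R(\pi_t)\le Ct^{-\gamma}$ for $t\ge1$, where $\gamma>4/(d+4)$. We may assume $\gamma<1$. Summing Lemma 3 over dyadic time intervals gives $N(\pi_t)\le Ct^{1-\gamma}$. Lemma 5 then forces $\gamma\le4(1-\gamma)/d$, a contradiction. ∎

**Remark 6.** The proof of Lemma 4 also bounds derivatives of any fixed order. For an integer $s<(d+2)/2$, replacing $2^{-j}$ by $2^{-js}$ in Lemma 5 produces $C^s$ targets. The two exponents in Theorem 1 become $4s/(d+2-2s)$ and $4s/(d+2+2s)$, both smaller than the one in [NY25].

**Remark 7.** Theorem 2 fails for a ball of targets centered at zero. Take $f^*=c\,\varphi_k/(k\log k)$, $f_{\pi_0}=0$ and $N(\pi_0)\le1$. Lemma 3 gives $N(\pi_T)\le2+CTk^{-2}$. By (3), halving the error then requires $T\ge ck^{(d+4)/2}/\log k$.

## 4 A Gradient Flow Which Attains the Bound

### 4.1 Networks with Many Activation Functions

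We first allow each neuron its own mass $m_i>0$ and its own smooth activation $h_i$, and we slow down the outer weights by a factor $\mu$. For the target $1+g$, the dynamics are
$$r=1+g-\sum_im_ia_ih_i(v_i\cdot\tilde x),\qquad\dot a_i=\mu\langle r,h_i(v_i\cdot\tilde x)\rangle,\qquad\dot v_i=a_i\langle r,h_i'(v_i\cdot\tilde x)\tilde x\rangle. \tag{4}$$
This is a gradient flow for a constant metric, so $\|r\|$ is non-increasing. For a large integer $k$, put
$$L=k^{d/2},\qquad\Lambda=L\log k,\qquad\mu=(\log k)^{-d-4},\qquad S=\mu^{-4}.$$

**Proposition 8.** *There is $\eta>0$ such that the following holds for all large $k$ and all $g$ with $\|g\|_{\rm Lip}\le\eta$. There are finitely many masses with $\sum m_i\le1$, smooth functions with $h_i(0)=h_i'(0)=0$ and $|h_i'|\le C\Lambda$, and a solution of (4) on $[-S,L^{-2}]$ such that*
$$a_i(-S)=0,\qquad|v_i(-S)|\le Ck^{-d},\qquad\|r(L^{-2})\|\le C/k .$$

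We will repeatedly use the bound
$$\big|\{x\in Q:|v\cdot\tilde x|\le\delta\}\big|\le C_d\,\delta/|v| . \tag{5}$$
If some coordinate has $|w_\alpha|\ge|v|/(4d)$, it follows by integrating in $x_\alpha$. Otherwise $|v\cdot\tilde x|\ge|v|/2$ on $Q$, and it is immediate.

*Proof of Theorem 2.* Among the functions in $C_c^\infty(\mathbb R\setminus\{0\})$ bounded by $1$, choose a sequence $\chi_n$ every tail of which is uniformly dense. Choose $R_n\ge n$ such that $\chi_n$ is supported in $\{1/R_n\le|z|\le R_n\}$, and positive integers with $\lambda_{n+1}/R_{n+1}>\lambda_nR_n$. Define
$$\sigma(0)=0,\qquad\sigma'(z)=\sum_n\chi_n(z/\lambda_n).$$
The supports are disjoint and escape to infinity, so $\sigma$ is smooth and $1$-Lipschitz.

Put $\sigma_n(z)=\sigma(\lambda_nz)/\lambda_n$. If $h$ is smooth and $1$-Lipschitz with $h(0)=h'(0)=0$, then along a subsequence $\sigma_n'\to h'$ locally uniformly away from $0$, and $\sigma_n\to h$ locally uniformly. By (5), also $\int_Q|\sigma_n'-h'|(v\cdot\tilde x)\,dx\to0$, locally uniformly in $v\ne0$.

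Apply Proposition 8 to $g=2f^*-1$, and choose an integer $\Gamma\le C\Lambda$ which bounds all $|h_i'|$. The weights $v_i$ constructed below are non-zero at time $0$. They are therefore non-zero at all times, because $h_i'(0)=0$ makes $\{v_i=0\}$ invariant.

Replace each $m_i$ by a nearby rational number and each $h_i$ by $\Gamma\mu^{-1/2}\sigma_{n_i}$. For suitable large $n_i$, this changes the vector field (4) arbitrarily little near the trajectory. By Grönwall's inequality, the new solution with the same initial values still satisfies $\|r(L^{-2})\|\le C/k$.

At training time $2\Gamma(t+S)$, place the weight $\Gamma m_i/(2\lambda_{n_i}^2)$ at the parameter
$$\lambda_{n_i}\big(\mu^{-1/2}a_i(t),\,v_i(t)\big).$$
These weights are rational, and their sum is less than $1$ for large $n_i$. Place the remaining weight at the stationary parameter $\theta=0$. The result is the empirical measure of a finite network with $f^*-f_\pi=r/2$, and substitution turns (4) into (1).

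Its initial outer weights vanish, and $N(\pi_0)\le C\Lambda k^{-2d}$. From time $Ck^{d/2}(\log k)^{4d+17}$ onwards, its risk is at most $Ck^{-2}$. Take the largest $k$ for which this time does not exceed $T$. ∎

The rest of this section proves Proposition 8. We choose a small $\varepsilon_0$, a large $B$, a small $\eta$ and a large $k$, in this order. Constants $C_d$ depend only on $d$. Constants $C,c$ may also depend on $\varepsilon_0$ and $B$, but not on $\eta$, $k$ or $g$.

### 4.2 The Neurons

Extend $g$ to be even and $2$-periodic in each variable. Then
$$g=\bar g+\sum_{\mathbf n}g_{\mathbf n}\cos(\pi\mathbf n\cdot x),\qquad\sum_{\mathbf n}|\mathbf n|^2g_{\mathbf n}^2\le C\eta^2,$$
where the sum contains one of $\pm\mathbf n$ for each $\mathbf n\in\mathbb Z^d\setminus\{0\}$. Since $d\ge3$, we can choose this representative to have **at least two non-positive coordinates**.

Convolution with a product of Jackson kernels of degree at most $k$ gives $\tilde g$ with $\|g-\tilde g\|_\infty\le C\eta/k$. Its mean is $\bar g$. Its coefficients satisfy $|\tilde g_{\mathbf n}|\le|g_{\mathbf n}|$ and vanish for $|\mathbf n|_\infty>k$.

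We say that $\mathbf n$ has *level* $j\ge0$ if $2^j\le|\mathbf n|<2^{j+1}$. Each mode of level $j$ with $\tilde g_{\mathbf n}\neq0$ is shared among $p_j=(j+1)^{d+3}$ neurons $i=(\mathbf n,q)$, where $0\le q<p_j$. Write $j(i)=j$ and set
$$\gamma_i=\frac{\tilde g_{\mathbf n}}{p_j},\qquad K_i=2\pi\sqrt d\;2^j\Big(1+\frac q{p_j}\Big),\qquad\psi_i(z)=\zeta(z)\cos\big(K_i(z-B)\big).$$
Here $\zeta$ is smooth, vanishes for $z\le B-2$, and equals $1$ for $z\ge B-1$. The neurons with the same $j$ and $q$ form a *team*. We prescribe
$$a_i(0)=1,\qquad v_i(0)=(\pi\mathbf n/K_i,\;B).$$
We call the interval $\{v_i\cdot\tilde x:x\in Q\}$ the *window* of neuron $i$. At time $0$ it lies in $[B-1,B+1]$, so
$$\sum_i\gamma_ia_i(0)\,\psi_i\big(v_i(0)\cdot\tilde x\big)=\tilde g-\bar g . \tag{6}$$
We add one neuron $i=0$ with $m_0=\eta$, $j(0)=0$, $a_0(0)=1$ and $v_0(0)=B\mathbf e$, where $\mathbf e=(0,\dots,0,1)$.

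Let $D=2d+6$. Choose a smooth convex function $P$ with $P(0)=P'(0)=0$ and $|P'|\le2B$ such that

- $|P'(z)|=\mu^2$ for $k^{-d}\le|z|\le1$,
- $|P'(z)-z/B|\le2D/B$ for $-B^2\le z\le B$,
- $P(z)=z-z_0$ for $z\ge B-D$, with some $z_0\in[0,B]$.

Choose a smooth $W:\mathbb R\to[0,1]$ with $W(0)=0$ such that

- $zW'(z)\ge0$ and $|W'|\le2\mu^{-2}$ on $[-\mu^2,\mu^2]$,
- $W=1$ on $(-\infty,-\mu^2]\cup[\mu^2,B/4]$,
- $|W'|\le8/B$ on $[B/4,B/2]$, and $W=0$ on $[B/2,\infty)$.

The activations will be
$$h_i=P+\kappa_iW+\frac{\gamma_i}{m_i}\psi_i\quad(i\ne0),\qquad h_0=P+\kappa_0W+H,$$
where $\kappa_i\in[0,1]$ and $H=0$ on $(-\infty,B]$. We choose the masses in Section 4.3, the $\kappa_i$ in Section 4.4, and $H$ in Section 4.5.

Finally, let $G=\int_Q\tilde x\tilde x^T\,dx$. This matrix is positive definite, and $G\mathbf e=(\frac12,\dots,\frac12,1)$.

**Lemma 9.** *There is $\varepsilon_1=\varepsilon_1(d)>0$ such that, if $|y(0)-\mathbf e|\le\varepsilon_1$ and $|y'+Gy|\le\delta\le\varepsilon_1$ on $[0,s]$, then*
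$$|y(s)|\le C_d(e^{-cs}+\delta)\qquad\text{and}\qquad y(s)\cdot\tilde x\le y(0)\cdot\tilde x\quad\text{for all }x\in Q .$$

*Proof.* Duhamel's formula gives $|y(s)-e^{-sG}y(0)|\le C_d\delta$, which proves the first claim. Since $G\mathbf e\cdot\tilde x\ge1$, we have $y'\cdot\tilde x<0$ on some interval $[0,s_0]$ depending only on $d$.

The plane spanned by $\mathbf e$ and $(1,\dots,1,0)$ is invariant under $G$. On this plane $e^{-sG}=\alpha I-\beta G$ with $\beta>0$, by linear interpolation between the two eigenvalues. The first $d$ coordinates of $e^{-sG}\mathbf e$ are therefore negative, and
$$(e^{-sG}\mathbf e)\cdot\tilde x\le\mathbf e\cdot e^{-sG}\mathbf e\le e^{-cs}.$$
For $s\ge s_0$ we conclude that $y(s)\cdot\tilde x\le e^{-cs_0}+C_d\varepsilon_1\le y(0)\cdot\tilde x$. ∎

### 4.3 Moving the Fourier Modes into Place

We construct the solution on $I=[-4,0]$ together with the masses. Where $P$ is linear, it couples to the residual only through $\ell=\langle r,\tilde x\rangle$. We treat the force exerted through $\psi_i$ as a perturbation $E_i$, measured in the norm
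$$[E]_j=2^j\sup_{t\in I}\Big|\int_t^0E\Big|+2^{j/2}\|E\|_{L^2(I)} .$$
Let $\mathcal X$ be the set of $(\ell,(E_i),(m_i))$ with $E_0=0$, $m_0=\eta$ and
$$\|\ell-G\mathbf e\|_{L^\infty(I)}+\|\dot\ell\|_{L^2(I)}\le\varepsilon_0,\qquad[E_i]_{j(i)}\le\varepsilon_0,\qquad m_i\ge0,\qquad\sum_im_i\le\sqrt\eta .$$
Given an element of $\mathcal X$, solve the linear equations
$$(\dot a_i,\dot v_i)=\big(\mu\,\ell\cdot(v_i-z_0\mathbf e),\;a_i\ell\big)+E_i \tag{7}$$
with the prescribed values at time $0$. By Grönwall's inequality the solutions are bounded by $C$. Integrating (7) then gives, for large $k$ and $j=j(i)$,
$$|a_i-1|\le C\mu+\varepsilon_02^{-j},\qquad|v_i(t)-v_i(0)-tG\mathbf e|\le C_d\varepsilon_0(|t|+2^{-j}). \tag{8}$$
Since $1\le G\mathbf e\cdot\tilde x\le1+d/2$, all windows lie above $B-D$ throughout $I$, and below $B-2$ at time $-4$. The window of neuron $0$ moves upwards, so it stays in $(-\infty,B]$.

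Define
$$r=1+g-\sum_im_ia_i(v_i\cdot\tilde x-z_0)-\sum_{i\ne0}\gamma_ia_i\psi_i(v_i\cdot\tilde x),$$
$$F_i=\gamma_i\big(\mu\langle r,\psi_i(v_i\cdot\tilde x)\rangle,\;a_i\langle r,\psi_i'(v_i\cdot\tilde x)\tilde x\rangle\big),\qquad\hat\ell=\langle r,\tilde x\rangle .$$
The next lemma is proved in the appendix.

**Lemma 10.** *For every element of $\mathcal X$,*
$$\sum_{i\ne0}[F_i]_{j(i)}\le C\eta,\qquad\|\hat\ell-G\mathbf e\|_{L^\infty(I)}+\|\partial_t\hat\ell\|_{L^2(I)}\le C\sqrt\eta .$$

We give each neuron enough mass to withstand the force acting on it. For $i\ne0$, set
$$\hat m_i=\frac{|\gamma_i|K_i}L+\frac{[F_i]_{j(i)}}{\varepsilon_0},\qquad\hat E_i=\frac{F_i}{\hat m_i}.$$
By Cauchy–Schwarz, $\sum|\gamma_i|K_i\le C\sum|\mathbf n||\tilde g_{\mathbf n}|\le C\eta L$. Hence $\sum\hat m_i\le C\eta$. For small $\eta$, the map $(\ell,E,m)\mapsto(\hat\ell,\hat E,\hat m)$ therefore sends $\mathcal X$ into itself.

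The set $\mathcal X$ is closed, bounded and convex in a finite product of copies of $H^1(I)$, $L^2(I)$ and $\mathbb R$. It is thus compact and metrizable in the weak topology. Weak convergence in $\mathcal X$ implies uniform convergence of $\ell$ and of the primitives of $E_i$. This gives uniform convergence of $a_i$, $v_i$, $F_i$ and $\hat\ell$, so the map is weakly continuous. By the Schauder–Tychonoff theorem, it has a fixed point.

At a fixed point, (7) is exactly (4), for any choice of $\kappa_i$ and $H$. Moreover $\sum m_i\le C\eta$ and $|\gamma_i\psi_i'/m_i|\le CL$.

### 4.4 Growth from a Small Initialization

We continue the solution backwards from time $-4$ to time $-S$. For now we use the activations $h_i=P+\kappa_iW$, and we replace $a_i$ by $\max\{a_i,0\}$ on the right-hand sides of (4). Both changes are justified at the end. For large $B$ and $k$,
$$\min\{h_i(z),\,zh_i'(z)\}\ge\mu^2(|z|-k^{-d})_+ . \tag{9}$$
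While $r>0$, both $a_i$ and $|v_i|$ are non-decreasing in time. Going backwards, we thus have $a_i\le2$ and $|v_i|\le2B$, which in turn gives $\|r-1\|_\infty\le C\eta$. The solution therefore exists on $[-S,-4]$, satisfies these bounds, and depends continuously on $\kappa=(\kappa_i)$.

*If $a_i(-S)\ge0$, then $|v_i(-S)|\le Ck^{-d}$.* Otherwise $\int_Q(|v_i\cdot\tilde x|-k^{-d})_+\,dx\ge c|v_i|$ throughout the interval. Then (9) gives
$$\dot a_i\ge c\mu^3|v_i|,\qquad\tfrac d{dt}|v_i|\ge c\mu^2a_i .$$
At time $-4$ we would have $a_i+|v_i|\ge k^{-d}e^{c/\mu}$, which is impossible for large $k$.

*If $\kappa_i=0$, then $a_i(-S)>0$.* Convexity gives $P(z)\le zP'(z)$, so $\frac d{dt}a_i^2\le\mu\frac d{dt}|v_i|^2$ while $a_i>0$. Going backwards, $a_i^2\ge a_i(-4)^2-4\mu B^2>0$.

*If $\kappa_i=1$, then $a_i(-S)<0$.* Suppose not, and put $\rho=(d+1)^{-1/2}$. By the first claim, $|v_i|$ crosses $[\rho/2,\rho]$. During the crossing the window lies in $[-1,1]$. With $z=v_i\cdot\tilde x$, (5) gives
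$$\int_Qzh_i'(z)\,dx\le C\mu^2,\qquad\int_Qh_i(z)\,dx\ge\tfrac12 .$$
The crossing thus takes time at least $c\mu^{-2}$, and $a_i$ increases by at least $c/\mu$. This contradicts $0\le a_i\le2$.

The Poincaré–Miranda theorem states that a continuous map on a cube has a zero if its $i$-th component has opposite signs on the $i$-th pair of faces, for every $i$. It provides $\kappa$ with $a_i(-S)=0$ for all $i$. For this choice $a_i\ge0$ throughout, so the truncation of $a_i$ has no effect, and $|v_i(-S)|\le Ck^{-d}$.

It remains to check that the windows stay below $B-2$, so that omitting $\psi_i$ and $H$ has no effect either. Put $y=v_i/B$ and $s=B^{-1}\int_t^{-4}a_i$. By (8), $|y(0)-\mathbf e|\le C_d/B$. While $|v_i|\ge\rho B/2$ and the window lies below $B$, (5) gives $\int_Q|W'(v_i\cdot\tilde x)|\,dx\le C_d/B$. The choice of $P$ then yields
$$\Big|\frac{dy}{ds}+Gy\Big|\le\frac{C_d}B+C\eta\le\varepsilon_1 .$$
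By Lemma 9 and continuity, the window stays below $B-2$ as long as $|v_i|\ge\rho B/2$. At all earlier times $|v_i|\le\rho B/2$, and the window lies below $B/2$.

### 4.5 Removing the Affine Residual

By (6),
$$r(0)=y_0\cdot\tilde x+g-\tilde g\qquad\text{with }|y_0-\mathbf e|\le C\eta .$$
Neuron $0$ now removes the affine term before the other neurons can move appreciably. Choose $H$ such that $h_0'$ increases from $1$ to $\Lambda$ on $[B,B+\delta]$ and equals $\Lambda$ afterwards. Here $\delta>0$ is as small as we please.

On $[0,L^{-2}]$ we have $\|r\|\le2$ and $|\dot\theta_i|\le C\Lambda|\theta_i|$. Every parameter thus has speed at most $C\Lambda$ and moves by at most $C(\log k)/L$.

Since $L\ge k^{3/2}$, the frequencies $K_iw_i$ within a team stay at mutual distance at least $1$. Consider a team of level $j$ with coefficient vector $\gamma$. By expanding the square and using (A1) and (A2) from the appendix,
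$$\Big\|\frac d{dt}\sum_i\gamma_ia_i\psi_i(v_i\cdot\tilde x)\Big\|\le C\Lambda\,2^j(j+1)^{d/2}\|\gamma\|_{\ell^2},\qquad\|\gamma\|_{\ell^2}\le\frac{C\eta}{2^jp_j}.$$
Summing over teams and adding the affine parts, the combined output of the neurons $i\ne0$ changes by at most $C(\log k)^{d+1}/L\le1/k$ in $L^2$.

Put $t_1=8\delta$. For small $\delta$ we have $r\ge1/2$ pointwise on $[0,t_1]$. Since $a_0\ge1/2$, $h_0'\ge1$ near $B$, and $\tilde x\cdot\tilde x'\ge1$ for $x,x'\in Q$, it follows that $\frac d{dt}v_0\cdot\tilde x\ge1/4$. At time $t_1$, the window of neuron $0$ therefore lies above $B+2\delta$.

Set $y(t)=y_0-\eta\Lambda\,(v_0(t)-v_0(t_1))$. On the window of neuron $0$ we have $|h_0|\le C\log^2k$, while $|a_0-1|\le C(\log k)/L$. As long as this window lies above $B+\delta$, it follows that
$$\|r-y\cdot\tilde x\|\le C/k,\qquad\dot y=-\eta\Lambda^2a_0\big(Gy+O(1/k)\big).$$
Apply Lemma 9 in the time $s=\eta\Lambda^2\int_{t_1}^ta_0$. Its second claim gives $v_0(t)\cdot\tilde x\ge v_0(t_1)\cdot\tilde x$, so the window does stay above $B+\delta$. At $t=L^{-2}$ we have $s\ge\frac14\eta\log^2k$, and its first claim gives $|y|\le C/k$. Thus $\|r(L^{-2})\|\le C/k$, which proves Proposition 8. ∎

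## 5 Discussion

For Lipschitz activations and Lipschitz targets, $4/d$ is the optimal exponent in a lower bound which holds at each time and uniformly over initializations of bounded second moment.

### 5.1 Interpretation

The argument of [WE20] combines an approximation bound with an energy bound. Theorem 2 shows that one gradient flow can saturate both. For $f^*\in\mathcal H$, Lemma 5 forces our flow to reach $N(\pi_T)\ge T/(\log T)^C$. Its risk is then the smallest that this second moment permits, up to logarithms.

The two exponents in Theorem 1 reflect the cost of not knowing the horizon. Our flow keeps a risk of order one until the last moment and spends it on growing the weights. A flow which is accurate at all times has only its current, small risk available. For the same targets, every fixed initialization needs time at least $\varepsilon^{-(d+4)/2+o(1)}$ along a sequence of accuracies, while one adapted to the horizon needs $\varepsilon^{-d/2+o(1)}$.

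### 5.2 Implications and Open Problems

Any improvement of the exponent in (2) must restrict the activation, the width or the initialization. Our construction uses all three freedoms. The activation is artificial, the width is finite but enormous, and the initialization encodes the target.

Two questions remain open. The first is whether a single initialization can attain the exponent $4/(d+4)$ at all times. The second is whether an exponent asymptotic to $4/d$ can be attained with ReLU activation, or with an initialization independent of the target.

## References

[Bar93] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39(3):930–945, 1993.

[BG24] S. G. Bobkov and F. Götze. Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance. arXiv:2412.10276, 2024.

[CB18] L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

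[CCCF26] L. Chizat, M. Colombo, R. Colombo and X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.

[EW21] W. E and S. Wojtowytsch. Kolmogorov width decay and poor approximators in machine learning: shallow neural networks, random feature models and neural tangent kernels. *Res. Math. Sci.* 8, 2021.

[MMN18] S. Mei, A. Montanari and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS* 115(33):E7665–E7671, 2018.

[MP99] V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing* 25:81–91, 1999.

[NS26] J. Niles-Weed and J. Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374, 2026.

[NY25] S. Na and H. Yang. Curse of dimensionality in neural network optimization. arXiv:2502.05360, 2025.

[WE20] S. Wojtowytsch and W. E. Can shallow neural networks beat the curse of dimensionality? A mean field training perspective. arXiv:2005.10815, 2020.

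[Woj20] S. Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530, 2020.

[YZ23] Y. Yang and D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. arXiv:2304.01561, 2023.

[Zig26] A. Zighem. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888, 2026.

## A Interaction between Neurons

We prove Lemma 10. Put $\mathcal K(\xi)=\prod_{\alpha=1}^d(1+|\xi_\alpha|)^{-1}$. Integrating by parts once in each variable with $|\xi_\alpha|\ge1$, including boundary terms, gives
$$\Big|\int_QA(x)e^{\mathrm i\xi\cdot x}dx\Big|\le C\|A\|_{C^d(Q)}\,\mathcal K(\xi). \tag{A1}$$
If $\Xi$ is a $1$-separated subset of the centered ball of radius $C2^j$, comparison with an integral gives, for every $\xi$,
$$\sum_{\xi'\in\Xi}\mathcal K(\xi\pm\xi')\le C(j+1)^d\prod_\alpha\min\Big\{1,\frac{2^j}{1+|\xi_\alpha|}\Big\}. \tag{A2}$$

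**Step 1: Frequencies.** For a neuron of level $j$, let $\xi_i(t)=K_iw_i(t)$. By (8), $|\xi_i|\le C2^j$.

Subtract the equations (7) for two members of one team, and write $\Delta$ for their difference. Since $\Delta a(0)=0$,
$$\sup|\Delta a|\le C_d\mu\sup|\Delta v|+2\varepsilon_02^{-j},\qquad\sup|\Delta v-\Delta v(0)|\le C_d\big(\mu|\Delta v(0)|+\varepsilon_02^{-j}\big).$$
At time $0$ their frequencies differ by $K_i|\Delta v(0)|\ge\pi$. The frequencies within a team are therefore $1$-separated throughout $I$.

We also claim that for each $i$ and $t$ there are coordinates $\alpha\ne\beta$ with
$$(1+|\xi_{i,\alpha}|)(1+|\xi_{i,\beta}|)\ge c\,4^j|t| . \tag{A3}$$
By (8), two non-positive coordinates of $\mathbf n$ both give $1+|\xi_{i,\alpha}|\ge K_i|t|/4$. This suffices when $|t|$ exceeds a small constant. For smaller $|t|$, the coordinate of $\mathbf n$ of largest modulus gives $1+|\xi_{i,\beta}|\ge c2^j$, and we pair it with a different non-positive coordinate.

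**Step 2: Sources.** Split $r$ into three kinds of *sources*:

- the teams, with terms $-\gamma_{i'}a_{i'}\psi_{i'}(v_{i'}\cdot\tilde x)$ and phases $\phi_{i'}=K_{i'}(v_{i'}\cdot\tilde x-B)$;
- for each level, the modes of $g$, with coefficients $\gamma_{i'}=g_{\mathbf n}$, frequencies $\xi_{i'}=\pi\mathbf n$ and phases $\phi_{i'}=\pi\mathbf n\cdot x$;
- the affine part, regarded as one term of level $0$ with coefficient $1$, frequency $0$ and phase $0$.

For the last two kinds, put $K_{i'}=0$, $E_{i'}=0$ and $a_{i'}=1$. Every term has the form $\gamma_{i'}A_{i'}(t,x)\cos\phi_{i'}$, where
$$\|A_{i'}\|_{C^d}\le C,\qquad\|\partial_tA_{i'}\|_{C^d}\le Cu_{i'}(t),\qquad\|u_{i'}\|_{L^2(I)}\le C .$$
Here $u_{i'}=1+|E_{i'}|$, except that $u_{i'}=1+\sum m_i|E_i|$ for the affine part. The $\ell^2$-norms of the coefficient vectors of all sources of level $j'$ sum to at most $C2^{-j'}$. For a single team of level $j$, the norm is at most $C\eta2^{-j}/p_j$.

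Fix a team of level $j$ with coefficients $\gamma$ and a source of level $j'$ with coefficients $\gamma'$. Consider the matrix
$$\mathcal K_{ii'}(t)=\mathcal K(\xi_i+\xi_{i'})+\mathcal K(\xi_i-\xi_{i'}).$$
By (A2), its column sums are at most $C(j+1)^d$. By (A2) and (A3), its row sums are at most $C(j'+1)^d\min\{1,4^{j'-j}/|t|\}$. Schur's test and integration in time give
$$\Big(\int_I\|\mathcal K(t)\|_{\rm op}^2\,dt\Big)^{1/2}\le M_{jj'}:=C(j+j'+1)^{d+1}\min\{1,2^{j'-j}\}. \tag{A4}$$

Let $F_i'$ be the part of $F_i$ generated by this source. Each of its components is a sum, over $i'$ and four choices of signs, of terms $\gamma_i\gamma_{i'}K_iJ$, where
$$J(t)=\int_QA\,e^{\mathrm i\phi}dx,\qquad\phi=\pm\phi_i\pm\phi_{i'},\qquad\|A\|_{C^d}\le C,\qquad\|\partial_tA\|_{C^d}\le C(u_i+u_{i'}).$$
By (A1), $|J|\le C\mathcal K_{ii'}$. Cauchy–Schwarz over the team and (A4) give
$$\sum_i\|F_i'\|_{L^2(I)}\le C\Sigma,\qquad\Sigma:=2^j\|\gamma\|_{\ell^2}\|\gamma'\|_{\ell^2}M_{jj'} . \tag{A5}$$

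**Step 3: The force of a team on itself.** Since $[F]_j\le C2^j\|F\|_{L^2(I)}$, (A5) gives
$$\sum_i[F_i']_j\le C\eta^2(j+1)^{d+1}p_j^{-2}.$$
There are at most $p_j=(j+1)^{d+3}$ teams of level $j$. These contributions therefore total at most $C\eta^2\sum_j(j+1)^{-2}$.

**Step 4: The force of any other source.** Put $\bar K=\max\{K_i,K_{i'}\}$. The spacing of the values $K_i$ gives
$$K_i\le4p_j|K_i-K_{i'}|,\qquad K_{i'}\le4p_{j'}|K_i-K_{i'}|,\qquad\bar K\le5p_j|K_i-K_{i'}| .$$
By (8), the quantities $p_{j(i)}|a_i-1|$ are uniformly small, because $p_{j(i)}\le C(\log k)^{d+3}$ and $\sup_jp_j2^{-j}\le C_d$. Hence
$$|K_ia_i\pm K_{i'}a_{i'}|\ge\tfrac12|K_i-K_{i'}|\ge\bar K/(10p_j).$$
By (7), we can write $\partial_t\phi=\Omega+\Omega'$, where
$$\Omega=(\pm K_ia_i\pm K_{i'}a_{i'})\,\ell\cdot\tilde x,\qquad\|\Omega'\|_{C^d}\le C(K_i|E_i|+K_{i'}|E_{i'}|).$$
Since $\ell\cdot\tilde x\ge1/2$ on $Q$, we may divide by $\Omega$. This gives $J=\dot X+Y$ with
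$$X=\int_Q\frac A{\mathrm i\Omega}e^{\mathrm i\phi}dx,\qquad Y=-\int_Q\Big[\partial_t\Big(\frac A{\mathrm i\Omega}\Big)+\frac{A\Omega'}\Omega\Big]e^{\mathrm i\phi}dx .$$
By (A1),
$$|X|\le Cp_j2^{-j}\mathcal K_{ii'},\qquad|Y|\le Cp_j^2\,\mathcal K_{ii'}\,(\omega_i+\omega_{i'}),\qquad\omega_i:=\frac{u_i+|\dot\ell|+K_i|E_i|}{\bar K},$$
where $\omega_{i'}$ is defined in the same way. The definition of $\mathcal X$ shows that $\omega_i$ and $\omega_{i'}$ have $L^2(I)$-norm at most $C\bar K^{-1/2}\le C2^{-j/2}$.

Multiply by $\gamma_i\gamma_{i'}K_i$ and sum over $i'$ and the signs to obtain $F_i'=\dot X_i+Y_i$. As in (A5), $\sum_i\|X_i\|_{L^2(I)}\le Cp_j2^{-j}\Sigma$. Moreover,
$$\sum_i\|Y_i\|_{L^1(I)}\le Cp_j^22^j\int_I\|\mathcal K\|_{\rm op}\Big(\|(\gamma_i\omega_i)\|_{\ell^2}\|\gamma'\|_{\ell^2}+\|\gamma\|_{\ell^2}\|(\gamma_{i'}\omega_{i'})\|_{\ell^2}\Big)dt\le Cp_j^22^{-j/2}\Sigma .$$
Every point of $I$ is within $2^{-j}$ of a point where $|X_i|\le2^{j/2}\|X_i\|_{L^2(I)}$. Moving both endpoints of $\int_t^0F_i'$ to such points gives
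$$\sup_t\Big|\int_t^0F_i'\Big|\le2\cdot2^{-j/2}\|F_i'\|_{L^2(I)}+2\cdot2^{j/2}\|X_i\|_{L^2(I)}+\|Y_i\|_{L^1(I)} .$$
Consequently $\sum_i[F_i']_j\le Cp_j^22^{j/2}\Sigma$. The sum over all teams and all other sources is at most
$$C\eta\sum_{j,j'\ge0}p_j^2\,(j+j'+1)^{d+1}\,2^{j/2-\max\{j,j'\}}\le C\eta .$$
Together with Step 3, this proves the first claim of the lemma.

**Step 5: The vector $\hat\ell$.** The constant $1$ in $r$ contributes $G\mathbf e$, and $g$ contributes a constant of size at most $C\eta$. By (7), the term $\sum m_ia_i(v_i\cdot\tilde x-z_0)$ contributes at most $C\sqrt\eta$ in $H^1(I)$.

By (A1), the contribution of a team and its time derivative are bounded, respectively, by
$$C\sum_i|\gamma_i|\mathcal K(\xi_i)\qquad\text{and}\qquad C2^j\sum_i|\gamma_i|(1+|E_i|)\mathcal K(\xi_i).$$
The vector $(\mathcal K(\xi_i))_i$ has $\ell^2$-norm at most $C$, because the frequencies are separated. By (A4) for the affine source, this norm is at most $M_{j0}$ in $L^2(I)$. The first expression is therefore at most $C\|\gamma\|_{\ell^2}$, and the second has $L^2(I)$-norm at most $C2^j\|\gamma\|_{\ell^2}(M_{j0}+2^{-j/2})$. Both bounds sum to at most $C\eta$ over all teams. ∎
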